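# A reflexive Banach space in which strong convergence of hybrid viscosity methods fails under every equivalent norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Wen and Yao proved strong convergence of hybrid viscosity methods in reflexive Banach spaces under hypotheses that include uniform Gâteaux differentiability of the norm. We show that no renorming can extend these theorems to all reflexive spaces. We construct a reflexive space $X$ of density $\aleph_1$ with a Fréchet differentiable norm, normal structure and Opial's property, for which the following holds. Given any equivalent norm, and any admissible contraction, strongly positive operator and step sizes, there is a nonexpansive mapping with a unique fixed point for which the approximations have no strong cluster point. A closed subspace of $X$ can be renormed so that all Browder curves of nonexpansive mappings with fixed points converge strongly if and only if it is separable. The density $\aleph_1$ is the least possible.

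**Keywords.** Nonexpansive mapping; Viscosity approximation; Accretive operator; Equivalent norm.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 46B03, 46B26.

## 1. Introduction

Let $Z$ be a real Banach space with normalized duality mapping $J$. A mapping $T:Z\to Z$ is nonexpansive if it is 1-Lipschitz, and $\mathrm{Fix}(T)$ is its set of fixed points. The operator $I-T$ is then m-accretive, and we write $J_r=(I+r(I-T))^{-1}$ for its resolvents. We call a bounded linear operator $A$ strongly positive with coefficient $\bar\gamma>0$ if for each $x$ some $j\in J(x)$ satisfies $\langle Ax,j\rangle\ge\bar\gamma\|x\|^2$.

The norm is uniformly Gâteaux differentiable if, for each $y$, the limit $\lim_{t\to0}(\|x+ty\|-\|x\|)/t$ exists uniformly over unit vectors $x$. It is Fréchet differentiable if, for each unit vector $x$, this limit exists uniformly over unit vectors $y$.

Suppose that $\mathrm{Fix}(T)\ne\emptyset$ and $u\in Z$. Browder [2] proved that in a Hilbert space the curve

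$$x_t=tu+(1-t)Tx_t,\qquad 0<t<1,\tag{1.1}$$

converges strongly as $t\to0$. Reich [17] and Takahashi and Ueda [18] extended this to a class of spaces that includes all reflexive spaces with a uniformly Gâteaux differentiable norm and normal structure. The explicit methods of Halpern [8], Moudafi [13], and Marino and Xu [12] have the form

$$x_{n+1}=\sigma_nf(x_n)+(I-\sigma_nA)Tx_n,\tag{1.2}$$

where $f$ is a contraction.

In 2017, Ceng, Wen and Yao [3] introduced three hybrid methods for the variational inequality governed by $A-f$ on a set of fixed points or zeros. For a single mapping $T$, these are

$$x_t=(I-\theta_tA)Tx_t+\theta_t\big[f(x_t)-t(Af(x_t)-Tx_t)\big],\tag{1.3}$$

$$\begin{cases}y_n=\alpha_nf(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)Ty_n,\\ x_{n+1}=\gamma_nf(y_n)+(I-\gamma_nA)Ty_n,\end{cases}\tag{1.4}$$

$$\begin{cases}y_n=(I-\tau_nA)f(x_n)+\tau_nJ_{r_n}(x_n+e_n'),\\ x_{n+1}=(I-\sigma_nA)J_{r_n}(x_n+e_n)+\sigma_ny_n.\end{cases}\tag{1.5}$$

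They proved strong convergence on closed linear subspaces of reflexive spaces with a uniformly Gâteaux differentiable norm and normal structure. For (1.5) they also assumed weak sequential continuity of $J$, which gives Opial's property. In [3, Remark 3.2] they recall that every separable space acquires Opial's property after renorming.

This raises the following question. *Does every reflexive space have some equivalent norm in which these methods converge strongly?*

For the existence of fixed points, the analogous answer is positive. Domínguez Benavides [7] proved that every reflexive space can be renormed to have the fixed point property, and a recent preprint [15] obtains this property for the given norm. On the other hand, Kutzarova and Troyanski [10] found a reflexive space with no equivalent uniformly Gâteaux differentiable norm. Their result shows that the hypothesis of the convergence theorems cannot always be arranged, but it does not decide whether the conclusion can.

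In this paper, we answer the question negatively. We construct one reflexive space in which, under every equivalent norm, each of (1.1)–(1.5) can fail to have even a strong cluster point. The failure passes to all its nonseparable closed subspaces and to all Banach spaces containing one of them. For (1.1), it is as large as possible up to a factor $1+\varepsilon$. No set-theoretic assumption beyond ZFC is used.

## 2. Preliminaries

We consider the methods under the following conditions. For each of (1.3)–(1.5), they are implied by the corresponding assumptions of [3].

- **(C1)** $f:Z\to Z$ is $\alpha$-Lipschitz with $0\le\alpha<1$, and $A$ is strongly positive with coefficient $\bar\gamma>\alpha$.
- **(C2)** $\alpha_n,\beta_n,\gamma_n,\sigma_n\in(0,1)$ tend to $0$, $\ \sum_n\frac{\alpha_n}{\alpha_n+\beta_n}=\sum_n\sigma_n=\infty$, and $\tilde r:=\inf_nr_n>0$.
- **(C3)** $\theta_t>0$, $\lim_{t\to0}\theta_t=0$, $\tau_n\to0$, $\sum_n\|e_n\|<\infty$, and $\{e'_n\}$ is bounded.

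A space has *normal structure* if each bounded convex set $K$ with more than one point contains a point $x$ with $\sup_{z\in K}\|z-x\|<\operatorname{diam}K$. It has *Opial's property* if $\limsup\|x_n\|<\limsup\|x_n-y\|$ whenever $x_n\rightharpoonup0$ and $y\ne0$.

**Proposition 2.1.** [4, Lemma 1] *Let $W$ be a weakly compact, convex, symmetric subset of a Banach space $V$, and let $\|\cdot\|_n$ be the gauge of $2^nW+2^{-n}B_V$. The vectors $v$ for which $(\sum_{n\ge1}\|v\|_n^2)^{1/2}$ is finite form a reflexive Banach space under this norm. This space is continuously included in $V$, and its unit ball contains $W$.*

**Proposition 2.2.** (i) [5] *Every order continuous Banach lattice, and in particular every reflexive one, has an equivalent locally uniformly convex lattice norm.*

(ii) [6, Chapter II] *A norm whose dual norm is locally uniformly convex is Fréchet differentiable. Every separable Banach space has an equivalent uniformly Gâteaux differentiable norm.*

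The next renorming goes back to Zizler [20].

**Lemma 2.1.** *Let $S$ be an injective bounded linear operator from $(Y,|\cdot|)$ into a Hilbert space. Then $\|y\|=(|y|^2+\|Sy\|^2)^{1/2}$ is an equivalent norm with normal structure. It is Fréchet, or uniformly Gâteaux, differentiable whenever $|\cdot|$ is.*

*Proof.* If $x\ne y$ and $z$ belong to a convex set of diameter $d$, then convexity of $|\cdot|^2$ and the parallelogram law give $\|z-\frac{x+y}2\|^2\le d^2-\frac14\|S(x-y)\|^2$. The last assertion holds because $\|S\cdot\|^2$ has a Lipschitz derivative. □

**Lemma 2.2.** *Under* (C1), *the mapping $A-f$ is surjective. Under* (C1)–(C3), *the implicit equations in* (1.3) *and* (1.4) *have unique solutions for small $t$ and large $n$.*

*Proof.* The operators $(1-s)I+sA$, $0\le s\le1$, are uniformly bounded below. By the method of continuity $A$ is invertible, and $\|A^{-1}\|\le1/\bar\gamma$. Hence $x\mapsto A^{-1}(f(x)+w)$ is a contraction for every $w$, which proves surjectivity.

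For $s>0$ we have $\|(I+sA)y\|\ge(1+s\bar\gamma)\|y\|$. Taking $y=(I-sA)x$ gives

$$\|I-sA\|\le\frac{1+s^2\|A\|^2}{1+s\bar\gamma}=1-s\bar\gamma+O(s^2).$$

Thus the two implicit equations are fixed point equations with Lipschitz constants at most $1-\theta_t(\bar\gamma-\alpha+o(1))$ and $1-\beta_n-\alpha_n(\bar\gamma-\alpha+o(1))$. □

**Theorem 2.1.** ([17, 18]; see also [3, Lemma 3.2]) *Let $Z$ be reflexive, with a uniformly Gâteaux differentiable norm and normal structure. If $T:Z\to Z$ is nonexpansive and has a fixed point, then every curve* (1.1) *converges strongly as $t\to0$.*

We now define the families of sets used in the construction. They are modelled on the transfinite Schreier families [1]. Large compact families on uncountable sets are studied in [11], and the function $\varrho$ below is a standard device [19].

For each countable ordinal $j$, fix an injection $i\mapsto\varrho(i,j)$ of $\{i:i<j\}$ into $\mathbb N$. For nonempty finite sets of ordinals, $F<G$ means $\max F<\min G$. Define families $\mathcal S_\zeta$, $\zeta<\omega_1$, of nonempty finite subsets of $\omega_1$ by recursion on cardinality. Singletons belong to every $\mathcal S_\zeta$. A larger set $H$ belongs to $\mathcal S_\zeta$ if there are a splitting $H=F\cup G$ with $F<G$ and an ordinal $\eta$ with $\zeta\le\eta<\min F$ such that

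$$F,G\in\mathcal S_{\eta+1},\qquad \varrho(i,j)\ge\max\{|H|,\varrho(\eta,j)\}\quad(i\in F,\ j\in G).\tag{2.1}$$

The families $\mathcal S_\zeta$ decrease as $\zeta$ increases. Let $\mathcal S$ consist of all subsets of members of $\mathcal S_0$.

An *$\mathcal S$-system* in $Z$ is a bounded family $\{z_i\}_{i\in\Gamma}$, with $\Gamma\subset\omega_1$ uncountable, such that for some $c>0$

$$\Big\|\sum_{i\in F}a_iz_i\Big\|\ge c\sum_{i\in F}|a_i|\qquad(F\in\mathcal S,\ F\subset\Gamma,\ a_i\in\mathbb R).\tag{2.2}$$

Isomorphic embeddings carry $\mathcal S$-systems to $\mathcal S$-systems.

## 3. Iterative algorithms and divergence criteria

In this section, we show that an $\mathcal S$-system can exist in a reflexive space, and that its presence rules out the strong convergence theorems. We need five lemmas.

**Lemma 3.1.** *No infinite subset of $\omega_1$ has all its finite subsets in $\mathcal S$.*

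*Proof.* Otherwise there are $i_0<i_1<\cdots$ and sets $H_N\in\mathcal S_0$ containing $i_0,\dots,i_N$. Split $H_N$ repeatedly according to the definition until only singletons remain. Label each piece that is split by the ordinal $\eta$ used for it. The pieces are intervals of $H_N$, and labels strictly increase on passing to smaller pieces.

For $1\le n\le N$, let $s_{N,n}$ and $\eta_{N,n}$ be the size and label of the smallest piece containing $i_0$ and $i_n$. Its splitting separates these two points, so (2.1) gives

$$n+1\le s_{N,n}\le\varrho(i_0,i_n),\qquad \varrho(\eta_{N,n},i_n)\le\varrho(i_0,i_n).$$

For fixed $n$, the pair $(s_{N,n},\eta_{N,n})$ therefore takes finitely many values. Along a diagonal subsequence of the indices $N$, it is eventually equal to some $(s_n,\eta_n)$, for every $n$.

The pieces containing $i_0$ form a chain, so $s_m<s_n$ implies $\eta_m>\eta_n$. Since $s_n\to\infty$, we obtain an infinite decreasing sequence of ordinals, which is impossible. □

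**Lemma 3.2.** *Let $\zeta<\omega_1$. For each $n\ge0$, let $\mathcal B_n$ be an uncountable family of pairwise disjoint members of $\mathcal S_{\zeta+4}$. Then there are $F_n\in\mathcal B_n$ with $F_0<F_1<\cdots$ such that every nonempty union of at most five of them belongs to $\mathcal S_\zeta$.*

*Proof.* Pass to uncountable subfamilies so that all the sets lie above $\zeta+4$ and, for some integers $q_0\le q_1\le\cdots$,

$$5|G|\le q_n,\qquad\varrho(\zeta+l,j)\le q_n\qquad(G\in\mathcal B_n,\ j\in G,\ 0\le l\le3).$$

Call $G\in\mathcal B_n$ *compatible* with $F$ if $F<G$ and $\varrho(i,j)\ge q_n$ for all $i\in F$ and $j\in G$.

Fix $n\ge1$. We claim that all but finitely many $F\in\mathcal B_0$ have uncountably many compatible sets in $\mathcal B_n$. Suppose that $F^1,F^2,\dots$ are distinct exceptions. Then some $G\in\mathcal B_n$ lies above all of them and is compatible with none. Each of these disjoint sets must meet

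$$\{i<\min G:\ \varrho(i,j)<q_n\text{ for some }j\in G\}.$$

This set is finite, a contradiction.

We can therefore choose $F_0\in\mathcal B_0$ which is not exceptional for any $n\ge1$. Replace each $\mathcal B_n$, $n\ge1$, by its members compatible with $F_0$. Choose $F_1\in\mathcal B_1$ in the same way, and continue. Then $F_n$ is compatible with $F_m$ whenever $m<n$.

For $n_1<\dots<n_l$ and $l\le5$, induction on $l$ gives $F_{n_1}\cup\dots\cup F_{n_l}\in\mathcal S_{\zeta+(5-l)}$. Indeed, the union has at most $q_{n_l}$ elements, so for $l\ge2$ condition (2.1) holds with $G=F_{n_l}$ and $\eta=\zeta+(5-l)$. □

**Lemma 3.3.** *There is a reflexive space $X$ of density $\aleph_1$, with a Fréchet differentiable norm, normal structure and Opial's property, such that every nonseparable closed subspace of $X$ contains an $\mathcal S$-system.*

*Proof.* Let $W_0$ be the set of $w\in[-1,1]^{\omega_1}$ whose support belongs to $\mathcal S$. If $w$ is in the pointwise closure of $W_0$, then all finite subsets of its support belong to $\mathcal S$, and so $w\in W_0$ by Lemma 3.1. Thus $W_0$ is a bounded, pointwise compact, and hence weakly compact subset of $c_0(\omega_1)$.

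Let $W$ be the closed convex hull in $c_0(\omega_1)$ of $W_0\cup B_{\ell_2(\omega_1)}$. It is weakly compact by Krein's theorem, and it is invariant under changes of sign of the coordinates. Apply Proposition 2.1, and let $E$ be the closed span of the unit vectors in the resulting space. They form a 1-unconditional basis, so $E$ is a reflexive Banach lattice. Give it an equivalent locally uniformly convex lattice norm.

Let $X=E^*$. Its dual norm $|\cdot|$ is a Fréchet differentiable lattice norm. We regard $x\in X$ as a function on $\omega_1$ by evaluating it at the unit vectors. Testing against finitely supported members of $W$ gives a constant $K$ with

$$\|x\|_2\le K|x|,\qquad\sum_{i\in F}|x(i)|\le K|x|\quad(F\in\mathcal S).\tag{3.1}$$

The coordinate functionals on $E$ are continuous and separate points. By reflexivity, the finitely supported functions are dense in $X$. Since every element of $X$ has countable support, the density of $X$ is exactly $\aleph_1$.

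Put $\|x\|^2=|x|^2+\|x\|_2^2$. By Lemma 2.1, this norm is Fréchet differentiable and has normal structure. To check Opial's property, let $x_n\rightharpoonup0$. If $y$ has finite support and $P$ is restriction to that support, then $|Px_n|\to0$ and $|x_n-y|\ge|x_n-Px_n|$. Hence $\liminf(|x_n-y|-|x_n|)\ge0$, and by density this holds for every $y\in X$. Also $\|x_n-y\|_2^2-\|x_n\|_2^2\to\|y\|_2^2$. Therefore $\liminf(\|x_n-y\|^2-\|x_n\|^2)>0$ for $y\ne0$.

Finally, let $Y\subset X$ be a nonseparable closed subspace. Countably many functionals cannot separate its points, since by reflexivity they would span a dense subspace of $Y^*$. Transfinite recursion thus gives $\aleph_1$ unit vectors of $Y$ with pairwise disjoint supports. Index each of them as $y_i$, where $i$ is a point of its support. For some $\delta>0$, the set $\Gamma$ of these indices with $|y_i(i)|\ge\delta$ is uncountable. By (3.1), $\{y_i\}_{i\in\Gamma}$ satisfies (2.2) with $c=\delta/K$. □

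The next lemma turns the isomorphic estimate (2.2) into an asymptotically isometric one. It combines James's blocking argument [9] with stabilization along an uncountable set, in the spirit of Partington [16]. By a theorem of Odell and Schlumprecht [14], its conclusion cannot hold for all equivalent norms on a separable reflexive space.

**Lemma 3.4.** *Let $Z$ contain an $\mathcal S$-system, and let $\varepsilon_n>0$ for $n\ge0$. Then there are $v_n\in Z$ with $\|v_n\|\le1+\varepsilon_n$ such that*

$$\Big\|\sum_na_nv_n\Big\|\ge\sum_n|a_n|\quad\text{whenever at most five of the }a_n\text{ are nonzero}.\tag{3.2}$$

*Proof.* For $\zeta,\xi<\omega_1$, put

$$m(\zeta,\xi)=\inf\Big\{\Big\|\sum_{i\in F}a_iz_i\Big\|:\ F\in\mathcal S_\zeta,\ F\subset\Gamma,\ \min F\ge\xi,\ \sum_{i\in F}|a_i|=1\Big\}.$$

This function has values in $[c,\sup\|z_i\|]$ and is nondecreasing in both variables. A nondecreasing real function on $\omega_1$ is eventually constant. So $m(\zeta,\cdot)$ has an eventual value $m(\zeta)$, and $m(\cdot)$ has an eventual value $M>0$. Fix $\zeta$ and $\xi$ with $m(\zeta,\xi)=m(\zeta+4)=M$.

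We have $m(\zeta+4,\xi')\le M$ for every $\xi'$. Hence, for each $n$, there is an uncountable disjoint family $\mathcal B_n\subset\mathcal S_{\zeta+4}$ of subsets of $\Gamma$ above $\xi$, each of which supports a combination with $\sum|a_i|=1$ and norm less than $M(1+\varepsilon_n)$.

Choose $F_n$ by Lemma 3.2, and let $v_n$ be the corresponding combination divided by $M$. The sets $F_n$ are disjoint, and unions of at most five of them lie in $\mathcal S_\zeta$. Thus (3.2) follows from $m(\zeta,\xi)=M$. □

We now construct a mapping for which the segments $[v_k,v_{k+1}]$ trap the approximations.

**Lemma 3.5.** *Let $R>0$, $D=4+3R$ and $1/D>b_1>b_2>\cdots>0$. Let $\{v_k\}_{k\ge0}\subset Z$ satisfy* (3.2) *and $\|v_k\|\le1+b_{k+2}$. Let $U$ be the closed ball of radius $R$ about $(1+R)v_0$. For $k\ge1$, put*

$$C_k=\{su+(1-s)w:\ u\in U,\ w\in[v_k,v_{k+1}],\ 0\le s\le b_k\},$$

*$d_k=\operatorname{dist}(\cdot,C_k)$ and $\delta_k=(D+1)b_{k+2}$. Then*

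$$d_k(0)\ge1,\qquad\operatorname{dist}(C_k,C_l)\ge2-Db_{k+2}>1\quad(l\ge k+2).\tag{3.3}$$

*Moreover, there is a nonexpansive $T:Z\to B_Z$ with $\mathrm{Fix}(T)=\{0\}$ such that*

$$d_k(\lambda u+\mu x+\nu Tz)\le\mu\,d_k(x)+\nu\,d_k(z)+\delta_k\tag{3.4}$$

*for all $u\in U$, $x,z\in Z$ and $\lambda,\mu,\nu\ge0$ with $\lambda+\mu+\nu=1$ and $\lambda\le b_k(1-\mu)$.*

*Proof.* Let $x=su+(1-s)w\in C_k$. By (3.2),

$$\|x\|\ge s(1+R)+(1-s)-sR=1.$$

In the same way, $\|x-w'\|\ge2$ for $w'\in[v_l,v_{l+1}]$ with $l\ge k+2$. Since all the $v_n$ have norm at most $2$, every point of $C_l$ is within $Db_l$ of $[v_l,v_{l+1}]$. This proves (3.3).

*Definition of $T$.* For $k\ge1$, put $\rho_k=1-Db_{k+2}$ and $h_k=\max\{\rho_k-d_k,0\}$, and let $h_0=0$. These functions are 1-Lipschitz. If $l\ge k+2$, $h_k(z)>0$ and $h_l(z')>0$, then (3.3) gives

$$h_k(z)+h_l(z')\le\operatorname{dist}(C_k,C_l)-d_k(z)-d_l(z')\le\|z-z'\|.\tag{3.5}$$

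Taking $z=z'$ shows that at most two of the $h_k$ are nonzero at any point, and that their indices are consecutive.

The function $g_k=h_{k-1}-h_{k+1}$ is also 1-Lipschitz. For two points where it has opposite signs, this is (3.5). For any other two points, one of $h_{k-1},h_{k+1}$ vanishes at both. Put $\hat v_k=v_k/\|v_k\|$ and

$$T_kz=\frac{h_k(z)+g_k(z)}2\,\hat v_k+\frac{h_k(z)-g_k(z)}2\,\hat v_{k+1}.$$

The identity $\frac12|a+b|+\frac12|a-b|=\max\{|a|,|b|\}$ shows that $T_k$ is nonexpansive.

Let $h=\max_kh_k$. If $h(z)=0$, set $Tz=0$. Otherwise call $k$ *active* at $z$ if $h_k(z)=h(z)$, and set $Tz=T_kz$ for an active $k$. This is consistent: if $k$ and $k+1$ are both active, then $T_kz=T_{k+1}z=h(z)\hat v_{k+1}$. For active $k$ we have $|g_k(z)|\le h(z)$, so

$$Tz\in h(z)\,[\hat v_k,\hat v_{k+1}],\qquad\|Tz\|\le h(z)\le1.\tag{3.6}$$

*Nonexpansiveness.* Fix $z$. If $h(z)=0$, then $\|Tz'-Tz\|\le h(z')\le\|z'-z\|$ for all $z'$. If $h(z)>0$, the values $h_l(z)$ with $l$ inactive lie below $h(z)$ by a fixed positive amount. For $z'$ near $z$, any index active at $z'$ is therefore active at $z$, and again $\|Tz'-Tz\|\le\|z'-z\|$.

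Thus $T$ is continuous. On any segment $[x,y]$, consider the last point $z$ with $\|Tz-Tx\|\le\|z-x\|$. The local estimate forces $z=y$. Hence $T$ is nonexpansive.

*Fixed points.* By (3.3), $h_k(z)\le\max\{\|z\|-Db_{k+2},0\}$. So $T0=0$, and $\|Tz\|<\|z\|$ for $z\ne0$.

*Proof of* (3.4). Let $z\in C_k$, so that $h_k(z)=\rho_k\ge h_{k-1}(z)$. If $k$ is active, then (3.6) shows that $Tz$ is within $1-\rho_k$ of $[\hat v_k,\hat v_{k+1}]$. Otherwise $k+1$ is active and $g_{k+1}(z)=\rho_k$, so

$$\|Tz-\hat v_{k+1}\|\le1-\frac{h(z)+\rho_k}2+\frac{h(z)-\rho_k}2=1-\rho_k.$$

Since $\|v_l-\hat v_l\|\le b_{k+2}$ for $l=k,k+1$, in both cases $Tz$ is within $\delta_k$ of $[v_k,v_{k+1}]$. By nonexpansiveness,

$$\operatorname{dist}(Tz,[v_k,v_{k+1}])\le d_k(z)+\delta_k\qquad(z\in Z).$$

If $x'\in C_k$ and $w\in[v_k,v_{k+1}]$, then $\lambda u+\mu x'+\nu w\in C_k$, because its total weight on the convex set $U$ is at most $\lambda+\mu b_k\le b_k$. Approximating $x$ by $x'$ and $Tz$ by $w$ gives (3.4). □

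We can now prove the main results.

**Theorem 3.1.** *Let $Z$ be a Banach space containing an $\mathcal S$-system. Let $f$, $A$ and the step sizes satisfy* (C1) *and* (C2), *and let $\varepsilon>0$. Then there is a nonexpansive $T:Z\to Z$ with a unique fixed point $p$ such that*

$$\|f(p)-Ap\|\le1+\alpha+\|I-A\|+\varepsilon\tag{3.7}$$

*and the following holds for all data as in* (C3). *If $\{x_t\}$ satisfies* (1.3) *for small $t$, and $\{x_n\}$ satisfies one of* (1.2), (1.4), (1.5) *for large $n$, then*

$$\lim_{t\to0}\|x_t-p\|=1,\qquad\lim_{n\to\infty}\|x_n-p\|=1,$$

*and neither the net nor the sequence has a strong cluster point.*

*Proof.* **Step 1. Choice of $T$.** Put

$$R=\alpha+\|I-A\|+\frac\varepsilon2,\qquad D=4+3R,\qquad c_n=1+r_n+\frac1{\alpha_n+\beta_n}.$$

Choose $b_1\in(0,1/D)$ with $(1+R)b_1\le\varepsilon/2$, and let $M_0=0$. Given $b_k$, use (C2) to choose $N_k>M_{k-1}$ such that

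$$\alpha_n\le b_k(1-\beta_n),\qquad\gamma_n\le b_k,\qquad\sigma_n\le\frac{b_kr_n}{1+r_n}\qquad(n\ge N_k).\tag{3.8}$$

Next choose $M_k>N_k$, and then $b_{k+1}>0$, such that

$$\sum_{n=N_k}^{M_k-1}\sigma_n\ge k,\qquad\sum_{n=N_k}^{M_k-1}\frac{\alpha_n}{\alpha_n+\beta_n}\ge k,\qquad b_{k+1}\le\frac{b_k}{k+1},\qquad b_{k+1}\sum_{n\le M_k}c_n\le\frac1k.\tag{3.9}$$

Apply Lemma 3.4 with $\varepsilon_k=b_{k+2}$, and let $T_0$ be the mapping given by Lemma 3.5. By Lemma 2.2, there is $p$ with $f(p)-Ap=(1+R)v_0$. This implies (3.7). Define

$$Tx=p+T_0(x-p).$$

Then $\mathrm{Fix}(T)=\{p\}$ and $\|Tx-p\|\le1$ for all $x$. From now on, $U$ and $C_k$ denote the translates by $p$ of the sets in Lemma 3.5, and $d_k$ is the distance to the translated $C_k$. Inequality (3.4) remains valid, $d_k(p)\ge1$, and the centre of $U$ is $u^*=f(p)+(I-A)p$. Note that

$$\|f(x)+(I-A)z-u^*\|\le\alpha\|x-p\|+\|I-A\|\,\|z-p\|.\tag{3.10}$$

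**Step 2. Upper bounds.** Since $T$ has bounded range and $f$ is Lipschitz, (1.3) and (1.2) give, respectively,

$$\|x_t-p\|\le1+o(1)(1+\|x_t-p\|),\qquad\|x_{n+1}-p\|\le1+o(1)(1+\|x_n-p\|).$$

Likewise, (1.4) gives

$$\|y_n-p\|\le1+o(1)(1+\|x_n-p\|+\|y_n-p\|),\qquad\|x_{n+1}-p\|\le1+o(1)(1+\|y_n-p\|).$$

In these three cases, all the displayed distances therefore have upper limit at most $1$.

For (1.5), put $z_n=J_{r_n}(x_n+e_n)$, so that

$$z_n=\frac{1}{1+r_n}(x_n+e_n)+\frac{r_n}{1+r_n}Tz_n.\tag{3.11}$$

The resolvents are nonexpansive and fix $p$. Hence $\|x_{n+1}-z_n\|\le o(1)(1+\|x_n-p\|)$. With (3.11), this shows that $a_n=\max\{\|x_n-p\|-1,0\}$ satisfies

$$a_{n+1}\le\Big(\frac1{1+\tilde r}+o(1)\Big)a_n+o(1).$$

So $a_n\to0$. Consequently $\|x_n-p\|$ and $\|z_n-p\|$ have upper limit at most $1$, and $y_n-f(x_n)\to0$.

**Step 3. The net.** Equation (1.3) reads $x_t=\theta_tu_t+(1-\theta_t)Tx_t$, where

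$$u_t=f(x_t)+(I-A)Tx_t-t(Af(x_t)-Tx_t).$$

By Step 2, (3.10) and the choice of $R$, we have $u_t\in U$ for small $t$. Let $k=k(t)$ satisfy $b_{k+1}<\theta_t\le b_k$; then $k(t)\to\infty$ as $t\to0$. By (3.4), $d_k(x_t)\le(1-\theta_t)d_k(x_t)+\delta_k$. Therefore

$$d_{k(t)}(x_t)\le\frac{\delta_k}{\theta_t}\le\frac{D+1}{k+2}\to0.\tag{3.12}$$

**Step 4. The sequences.** In each case below, Step 2 and (3.10) show that the indicated $u_n$ belongs to $U$ for large $n$. Let $k$ be large and $n\ge N_k$. Condition (3.8) then permits each application of (3.4).

For (1.2), put $u_n=f(x_n)+(I-A)Tx_n$. Then $x_{n+1}=\sigma_nu_n+(1-\sigma_n)Tx_n$, and

$$d_k(x_{n+1})\le(1-\sigma_n)d_k(x_n)+\delta_k.$$

For (1.4), put $u_n=f(y_n)+(I-A)Ty_n$. Then

$$y_n=\alpha_nu_n+\beta_nx_n+(1-\alpha_n-\beta_n)Ty_n,\qquad x_{n+1}=\gamma_nu_n+(1-\gamma_n)Ty_n,$$

and hence

$$(\alpha_n+\beta_n)d_k(y_n)\le\beta_nd_k(x_n)+\delta_k,\qquad d_k(x_{n+1})\le d_k(y_n)+\delta_k.$$

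For (1.5), put $u_n=y_n+(I-A)z_n$. Applying (3.4) to (3.11) gives $d_k(z_n)\le d_k(x_n+e_n)+(1+r_n)\delta_k$. Moreover,

$$x_{n+1}=\sigma_nu_n+\frac{1-\sigma_n}{1+r_n}(x_n+e_n)+\frac{(1-\sigma_n)r_n}{1+r_n}Tz_n,$$

so a second application gives

$$d_k(x_{n+1})\le(1-\sigma_n)d_k(x_n)+\|e_n\|+(1+r_n)\delta_k.$$

Thus in all three cases

$$d_k(x_{n+1})\le(1-s_n)d_k(x_n)+\|e_n\|+c_n\delta_k\qquad(n\ge N_k),$$

where $s_n=\alpha_n/(\alpha_n+\beta_n)$ for (1.4) and $s_n=\sigma_n$ otherwise. Let $k=k(n)$ satisfy $M_k\le n<M_{k+1}$. Iterating from $N_k$ and using (3.9), we obtain

$$d_{k(n)}(x_n)\le\exp(-k)\,d_k(x_{N_k})+\sum_{m\ge N_k}\|e_m\|+\frac{D+1}{k+1}\to0,\tag{3.13}$$

because $\{x_n\}$ and $\bigcup_kC_k$ are bounded.

**Step 5. Conclusion.** For every $x$ and $k$ we have $\|x-p\|\ge1-d_k(x)$. Together with (3.12), (3.13) and Step 2, this proves that both limits equal $1$. A strong cluster point $z$ would satisfy $d_k(z)<1/2$ for infinitely many $k$, contrary to (3.3). □

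**Corollary 3.1.** *Let $Z$ contain an $\mathcal S$-system, let $u\in Z$ and let $\varepsilon>0$. There is a nonexpansive $T:Z\to Z$ with a unique fixed point $p$ such that $\|u-p\|\le1+\varepsilon$, while the curve* (1.1) *satisfies $\|x_t-p\|\to1$ and has no strong cluster point as $t\to0$.*

*Proof.* In Theorem 3.1 take $f\equiv u$, $\alpha=0$, $A=I$ and any sequences satisfying (C2). With $\theta_t=t/(1-t)$, equation (1.3) becomes (1.1). □

The bound $1+\varepsilon$ cannot be replaced by a number below $1$, since (1.1) always implies $\|x_t-p\|\le\|u-p\|$.

**Theorem 3.2.** *There is a reflexive Banach space $X$ of density $\aleph_1$, with a Fréchet differentiable norm, normal structure and Opial's property, such that the following hold.*

(a) *The conclusions of Theorem* 3.1 *and Corollary* 3.1 *hold in $X$ under every equivalent norm. More generally, they hold in every Banach space containing an isomorphic copy of a nonseparable closed subspace of $X$.*

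(b) *For a closed subspace $Y$ of $X$, the following are equivalent:*

1. *$Y$ is separable;*
2. *$Y$ has an equivalent uniformly Gâteaux differentiable norm with normal structure;*
3. *$Y$ has an equivalent norm in which, for every nonexpansive $T:Y\to Y$ with a fixed point and every $u\in Y$, the curve* (1.1) *converges strongly as $t\to0$;*
4. *$Y$ has an equivalent norm in which every such curve has a strong cluster point as $t\to0$.*

*Every separable reflexive space satisfies* 2–4. *Hence $\aleph_1$ is the least density of a reflexive space in which Corollary* 3.1 *holds under every equivalent norm.*

*Proof.* Take $X$ from Lemma 3.3. Every space described in (a) contains an $\mathcal S$-system, which proves (a).

A separable Banach space admits an injective bounded operator into $\ell_2$. Thus Proposition 2.2(ii) and Lemma 2.1 give $1\Rightarrow2$. Theorem 2.1 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. These implications hold for every reflexive $Y$, which proves the last assertion. Finally, if $Y\subset X$ is nonseparable, then (a) applies to $Y$ under each equivalent norm, so statement 4 fails. □

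**Remark 3.1.** Theorem 3.2 compares with the earlier results as follows.

(i) In [3, Lemma 3.1 and Theorems 3.1–3.2], the geometric hypotheses cannot be replaced by any property that every reflexive space can acquire by renorming. Nor can they be replaced by Fréchet differentiability, normal structure and Opial's property together. Further restrictions on the step sizes do not help, as long as the step sizes are chosen independently of $T$.

(ii) The theorem of Kutzarova and Troyanski [10] excludes uniformly Gâteaux differentiable renormings. Theorem 3.2 excludes every renorming, smooth or not, for which the convergence theorem holds. It does so in every nonseparable closed subspace.

(iii) The unit vectors of $\ell_1(\omega_1)$ form an $\mathcal S$-system. Hence Theorem 3.1 also applies to every equivalent norm on $\ell_\infty$ and $L^\infty[0,1]$, both of which contain $\ell_1(\omega_1)$.

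**Remark 3.2.** The example concerns strong convergence only. In $X$, the vectors $v_k$ are bounded and disjointly supported, hence weakly null. By (3.12) and (3.13), the approximations converge weakly to $p$. We also do not decide whether statements 2 and 3 of Theorem 3.2(b) are equivalent for arbitrary reflexive spaces.

## References

[1] D. Alspach, S. Argyros, Complexity of weakly null sequences, Dissertationes Math. 321 (1992).

[2] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82–90.

[3] L.C. Ceng, C.F. Wen, Y. Yao, Iteration approaches to hierarchical variational inequalities for infinite nonexpansive mappings and finding zero points of m-accretive operators, J. Nonlinear Var. Anal. 1 (2017), 213–235.

[4] W.J. Davis, T. Figiel, W.B. Johnson, A. Pełczyński, Factoring weakly compact operators, J. Funct. Anal. 17 (1974), 311–327.

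[5] W.J. Davis, N. Ghoussoub, J. Lindenstrauss, A lattice renorming theorem and applications to vector-valued processes, Trans. Amer. Math. Soc. 263 (1981), 531–540.

[6] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[7] T. Domínguez Benavides, A renorming of some nonseparable Banach spaces with the fixed point property, J. Math. Anal. Appl. 350 (2009), 525–530.

[8] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[9] R.C. James, Uniformly non-square Banach spaces, Ann. of Math. 80 (1964), 542–550.

[10] D.N. Kutzarova, S.L. Troyanski, Reflexive Banach spaces without equivalent norms which are uniformly convex or uniformly differentiable in every direction, Studia Math. 72 (1982), 91–95.

[11] J. Lopez-Abad, S. Todorcevic, Positional graphs and conditional structure of weakly null sequences, Adv. Math. 242 (2013), 163–186.

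[12] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43–52.

[13] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[14] E. Odell, Th. Schlumprecht, Asymptotic properties of Banach spaces under renormings, J. Amer. Math. Soc. 11 (1998), 175–188.

[15] OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint (2026), github.com/openai/math.

[16] J.R. Partington, Equivalent norms on spaces of bounded functions, Israel J. Math. 35 (1980), 205–209.

[17] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

[18] W. Takahashi, Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, J. Math. Anal. Appl. 104 (1984), 546–553.

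[19] S. Todorcevic, Walks on Ordinals and Their Characteristics, Birkhäuser, Basel, 2007.

[20] V. Zizler, On some rotundity and smoothness properties of Banach spaces, Dissertationes Math. 87 (1971).
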